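\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Simplifying and Correcting the Fairness Guarantee for Completed Federated Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completed federated Shapley value scores the clients of a federated learning system after filling in a partly observed matrix of utilities. The main theorem of Fan et al.\ [ICDE, 2022] states that a completion error $\delta$ makes the scores of $N$ clients fair up to $4\delta/N$. The published proof loses a factor of $N$, and under its natural reading the statement is false for every $N\ge2$. We give a short proof of the correct guarantee: the tolerances are $2\delta$ for symmetry, $(2-1/N)\delta$ for zero element and $(4-2/N)\delta$ for additivity. The proof averages over one random subset of clients and needs no reference to the axioms of the exact Shapley value. All three constants are optimal. One hypothesis of the theorem also admits a much more restrictive reading. Under it we prove the published bound $4\delta/N$, and show that the hypothesis then excludes missing entries altogether.
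\end{abstract}

\begin{IEEEkeywords}
data valuation, Shapley value, fairness, matrix completion
\end{IEEEkeywords}

\section{Introduction}

Federated learning trains one model on data that stays with many separate owners, or clients~\cite{mcmahan}. Rewarding these clients calls for a measure of what each has contributed, and the Shapley value~\cite{shapley} is the usual starting point. Its federated version~\cite{wang2020} credits a client only in the rounds in which it is selected, so two clients with the same data can be paid differently.

Fan \textit{et al.}~\cite{fan} addressed this with the completed federated Shapley value (ComFedSV), which estimates the unobserved utilities by matrix completion. Their main theorem~\cite[Theorem~1]{fan} says that if the completion error is at most $\delta$, then symmetry, zero element and additivity hold up to $4\delta/N$, where $N$ is the number of clients. The proof introduces the exact Shapley value, checks three axioms for it by rearranging binomial sums, bounds its distance from ComFedSV, and transfers each axiom by the triangle inequality.

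The detour through the exact value can be avoided. ComFedSV is an average over a random subset of clients, and each fairness property can be checked one subset at a time. For symmetry, it suffices to exchange the names of the two clients in that subset.

This view also exposes an error: an average of terms bounded by $2\delta$ is bounded by $2\delta$, and in general not by $2\delta/N$. \emph{We therefore do not prove the published constant under the natural reading of the theorem, where it is false.} We prove the strongest bound that its hypotheses allow. Our results are these.
\begin{enumerate}
\item A least-squares problem with identical clients violates the bound $4\delta/N$ with probability one (Observation~\ref{obs:ls}).
\item ComFedSV is fair up to $(4-2/N)\delta$, by a short proof that uses no lemma and no cited result (Theorem~\ref{thm:main}).
\item Every constant in that theorem is optimal for every $N\ge2$ (Proposition~\ref{prop:sharp}).
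\item If the second hypothesis of the published theorem is imposed on all decompositions of the utility at once, then $4\delta/N$ is valid, but every client must be selected in every round (Proposition~\ref{prop:univ}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:fl} and~\ref{sec:fair} fix the training model and the notion of fairness. Section~\ref{sec:com} recalls ComFedSV and examines the published guarantee, and Section~\ref{sec:main} states ours. Proofs are in the appendices. The proof of the main theorem, Appendix~\ref{app:main}, is independent of the other appendices.

\section{Related Work}\label{sec:related}

Two lines of work bear on this paper. Our references to~\cite{fan} follow its arXiv version, and we know of no earlier correction of its fairness theorem.

\subsection{Shapley-value-based Data Valuation}
Writing a value as an expected marginal contribution goes back to Shapley~\cite{shapley} and was developed by Weber~\cite{weber}. It is a standard consequence that a uniform error $\delta$ in the utility moves each Shapley value by at most $2\delta$; see Yang \textit{et al.}~\cite[Proposition~1]{yang} for a recent instance. Wang and Jia~\cite{banzhaf} studied the corresponding question in the Euclidean norm. Inserting the standard estimate into the argument of~\cite{fan} repairs it with tolerance $4\delta$, still by way of the exact axioms, and loses a factor of two for symmetry.

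Jia \textit{et al.}~\cite[Lemma~1]{jia} expressed the difference of two Shapley values as an explicit weighted sum of utility differences, and used it to compare nearly interchangeable data points. This is the closest precedent for our symmetry argument. Identity~\eqref{eq:swap} below is their formula in probabilistic form, in which the weights never have to be computed. The ingredients of our short proof are thus classical. What we add is their direct use on the completed utility, the optimal constants, and the analysis of the published bound.

\subsection{Regularized Matrix Completion}
For a fully observed matrix, nuclear norm regularization is solved by soft-thresholding the singular values~\cite{cai}. Hastie \textit{et al.}~\cite[Theorem~2]{hastie} give the same solution for the factorized problem used by ComFedSV. Our examples and Proposition~\ref{prop:univ} need a small variant of this fact, which we prove in Appendix~\ref{app:lemma}.

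\section{Federated Learning}\label{sec:fl}

We work in the model of~\cite{fan}. The clients form the set $I=\{1,\dots,N\}$, with $N\ge2$. Client $i$ holds data $D_i$, the server holds test data $D_c$, and the loss $\ell(w;D)$ is differentiable in $w\in\R^n$. In round $t\in\{1,\dots,T\}$ of \texttt{FedAvg}, a nonempty set $S\subseteq I$ would turn the global model $w^t$ into
\[
w_S^{t+1}=w^t-\frac{\eta^t}{|S|}\sum_{i\in S}\nabla\ell(w^t;D_i),
\]
where $\eta^t$ is the learning rate. The server selects a set $I_t$ and puts $w^{t+1}=w_{I_t}^{t+1}$. The first selection is $I_1=I$, and later ones are uniformly random sets of a fixed size.

The \emph{utility matrix} $\cU\in\R^{T\times2^N}$ and the total utility $U$ are
\[
\cU_{t,S}=\ell(w^t;D_c)-\ell(w_S^{t+1};D_c),\qquad U(S)=\sum_{t=1}^T\cU_{t,S}.
\]
The empty set is left implicit in~\cite{fan}. We use the customary convention that it leaves the model unchanged, so $\cU_{t,\emptyset}=0$. Any $T\times2^N$ matrix whose column $\emptyset$ is zero will be called a utility matrix. Appendix~\ref{app:sharp} shows that each one arises from a run of \texttt{FedAvg}.

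\section{Relaxation of Fairness in Data Valuation}\label{sec:fair}

We abbreviate $S\cup\{i\}$ to $S+i$. Distinct clients $i,j$ are \emph{interchangeable} if $U(S+i)=U(S+j)$ for all $S\subseteq I\setminus\{i,j\}$. Client $i$ is \emph{null} if $U(S+i)=U(S)$ for all $S\subseteq I\setminus\{i\}$. A \emph{decomposition} is a pair of utility matrices $\cU',\cU''$ whose totals satisfy $U=U'+U''$. Primes always mark quantities computed from these two matrices.

\begin{defi}[$\epsilon$-Shapley fairness~\cite{fan}]
A valuation $s\in\R^N$ is $\epsilon$-Shapley-fair if it has three properties.
\begin{enumerate}
\item \textbf{Symmetry.} $|s_i-s_j|\le\epsilon$ for interchangeable $i,j$.
\item \textbf{Zero element.} $s_i\le\epsilon$ for null $i$.
\item \textbf{Additivity.} $|s_i-s_i'-s_i''|\le\epsilon$ for all $i$ and each decomposition under consideration.
\end{enumerate}
\end{defi}

\section{Completed Federated Shapley Value}\label{sec:com}

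We now recall the valuation, state what was claimed for it, and give a counterexample.

\subsection{Matrix Completion and Valuation}
The server observes $\cU$ on $\Omega=\{(t,S):S\subseteq I_t\}$. Given a rank parameter $r\ge1$ and a weight $\lambda>0$, it minimizes
\begin{equation}\label{eq:mc}
\sum_{(t,S)\in\Omega}(\cU-WH^\top)_{t,S}^2+\lambda\big(\|W\|_F^2+\|H\|_F^2\big)
\end{equation}
over $W\in\R^{T\times r}$ and $H\in\R^{2^N\times r}$, whose rows we denote by $W_t$ and $H_S$. For any minimizer, $X=WH^\top$ is called a \emph{completion}. The two parts of a decomposition are completed with the same $\Omega$, $r$ and $\lambda$.

For $f:2^I\to\R$, put
\[
\phi_i(f)=\sum_{S\subseteq I\setminus\{i\}}p(S)\,[f(S+i)-f(S)],\quad p(S)=\frac1{N\binom{N-1}{|S|}}.
\]
Each of the $N$ possible sizes of $S$ carries total weight $1/N$, so $p$ is a probability distribution on the subsets of $I\setminus\{i\}$.

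\begin{defi}[ComFedSV~\cite{fan}]
Let $V(S)=\sum_tX_{t,S}$. The ComFedSV of client $i$ is $s_i=\phi_i(V)$. It is \emph{$\delta$-completed} if
\[
\|\cU-X\|_1:=\max_S\sum_t|\cU_{t,S}-X_{t,S}|\le\delta.
\]
\end{defi}

We call a decomposition \emph{$\delta$-admissible} if
\[
\|\cU'-X'\|_1+\|\cU''-X''\|_1\le\delta.
\]

\subsection{The Published Guarantee}
Theorem~1 of~\cite{fan} asserts that $s$ is $(4\delta/N)$-Shapley-fair under two conditions: $s$ is $\delta$-completed for some $\delta>0$; and if $U=U'+U''$, then this decomposition is $\delta$-admissible. The second condition can be read in two ways.
\begin{itemize}
\item \emph{Natural reading.} It specifies the decompositions for which additivity is claimed. This is its only role in the published proof.
\item \emph{Universal reading.} It assumes that every decomposition is $\delta$-admissible.
\end{itemize}
The published proof fails under both. The last step of its estimate for $|s_i-\phi_i(U)|$ is
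\[
\frac1N\sum_{S\subseteq I\setminus\{i\}}\frac{2}{\binom{N-1}{|S|}}\,\|\cU-X\|_1\le\frac{2\delta}N,
\]
but the left side equals $2\|\cU-X\|_1$. Under the natural reading the conclusion fails as well.

\begin{obs}[Failure of the bound $4\delta/N$]\label{obs:ls}
Let $N\ge5$, $0<\lambda\le2$ and $r\ge1$. Give every client the loss $(w-3)^2$ on $\R$, and let the test loss be $w^2$. Run two rounds from $w^1=-1$ with learning rate $1/4$, selecting $N-1$ clients in the second round. Then $s$ is $\delta$-completed with $\delta=3$, and all clients are interchangeable. Yet whichever client $j$ is left out, every $i\ne j$ satisfies
\[
|s_i-s_j|=3-\frac{\lambda}{\sqrt{2^{N-1}-1}}>\frac{4\delta}{N}.
\]
\end{obs}

\section{Fairness Guarantee}\label{sec:main}

We first treat the natural reading, and then the universal one.

\subsection{The Corrected Guarantee}

\begin{theorem}[Fairness Guarantee]\label{thm:main}
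Suppose that the ComFedSV $s$ is $\delta$-completed. Then
\begin{enumerate}
\item $|s_i-s_j|\le2\delta$ for interchangeable clients $i,j$;
\item $|s_i|\le(2-1/N)\delta$ for every null client $i$;
\item $|s_i-s_i'-s_i''|\le(4-2/N)\delta$ for every client $i$ and every $\delta$-admissible decomposition.
\end{enumerate}
In particular, under the hypotheses of~\cite[Theorem~1]{fan}, in either reading, $s$ is $(4-2/N)\delta$-Shapley-fair.
\end{theorem}

The qualitative conclusion of~\cite{fan} therefore stands: accurate completion gives approximate fairness. The convention $\cU_{t,\emptyset}=0$ is used only for the terms $-1/N$ and $-2/N$. Without it, the same proof gives $2\delta$, $2\delta$ and $4\delta$.

\subsection{Optimality of the Constants}
The next result concerns actual training runs and exact minimizers of~\eqref{eq:mc}. Hence no closer study of the completion problem can improve Theorem~\ref{thm:main} without further assumptions.

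\begin{prop}[Optimal constants]\label{prop:sharp}
Fix $N\ge2$, $r\ge1$ and $\lambda>0$. If any of the constants $2$, $2-1/N$ and $4-2/N$ in Theorem~\ref{thm:main} is decreased, then the corresponding assertion fails with positive probability for some instance of \texttt{FedAvg} with infinitely differentiable losses.
\end{prop}

Since $4-2/N>4/N$, the published theorem is false in its natural reading for every $N\ge2$.

\subsection{The Universal Reading}

\begin{prop}[The published constant]\label{prop:univ}
Suppose that every decomposition is $\delta$-admissible. Then $I_t=I$ for all $t$, $r\ge\min\{T,2^N-1\}$, and $s$ is $(4\delta/N)$-Shapley-fair.
\end{prop}

In this reading the published statement is true, but it applies only when there are no missing entries to complete.

\section{Conclusion and Future Directions}
The fairness of ComFedSV follows from averaging over one random subset of clients. The optimal tolerance is $(4-2/N)\delta$, which does not shrink as clients are added.

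Two questions remain. The test losses used for Proposition~\ref{prop:sharp} are not convex, so convexity might improve the constants, although Observation~\ref{obs:ls} rules out any decay in $N$. Also, Theorem~\ref{thm:main}, like the original, takes the completion error as given. It would be useful to bound $\delta$ in terms of the losses and the selection rule.

\appendices

\section{Explicit Solutions of the Completion Problem}\label{app:lemma}
This appendix serves Observation~\ref{obs:ls} and the two propositions. Let $Y$ equal $\cU$ on $\Omega$ and zero elsewhere. From a singular value decomposition $Y=\sum_k\sigma_ku_kv_k^\top$, define
\[
Y_\lambda=\sum_k(\sigma_k-\lambda)_+u_kv_k^\top,\qquad R=Y-Y_\lambda.
\]
Then
\begin{equation}\label{eq:R}
\|R\|_{\rm op}\le\lambda,\quad
\langle R,Y_\lambda\rangle=\lambda\sum_k(\sigma_k-\lambda)_+\ge\lambda\|Y_\lambda\|_F.
\end{equation}

\begin{lemma}\label{lem:mc}
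Every completion equals $Y_\lambda$ in each of these cases:
\begin{enumerate}
\item[(a)] $Y$ has exactly one nonzero row, so that $Y_\lambda=(1-\lambda/\|Y\|_F)_+Y$;
\item[(b)] $\|Y\|_F\le\lambda$, so that $Y_\lambda=0$;
\item[(c)] all entries are observed and $Y$ has rank at most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case $Y_\lambda$ has rank at most $r$, and both $Y_\lambda$ and $R$ vanish outside $\Omega$. For any $X=WH^\top$, the penalty in~\eqref{eq:mc} is at least $2\lambda\|W\|_F\|H\|_F\ge2\langle RH,W\rangle=2\langle R,X\rangle$. Completing the square shows that the objective is at least
\[
\sum_{(t,S)\in\Omega}(X-Y_\lambda)_{t,S}^2+\|Y\|_F^2-\|Y_\lambda\|_F^2.
\]
Take factors with columns $\sqrt{\sigma_k-\lambda}\,u_k$ and $\sqrt{\sigma_k-\lambda}\,v_k$ for $\sigma_k>\lambda$, padded with zeros. They give $X=Y_\lambda$ and, by~\eqref{eq:R}, attain this bound. So every completion agrees with $Y_\lambda$ on $\Omega$, which settles (c).

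In case (b), the residual term of a minimizer is then $\|Y\|_F^2$, the whole minimum, so $W$ and $H$ are zero. In case (a), each unobserved position lies in a zero row or a zero column of $Y$. The corresponding $W_t$ or $H_S$ is zero, since otherwise replacing it by zero would lower the objective.
\end{proof}

\section{Derivation of Observation~\ref{obs:ls}}
Every nonempty set of clients moves the model from $-1$ to $1$ in the first round, and from $1$ to $2$ in the second. Thus $\cU_{1,S}=0$ and $\cU_{2,S}=-3$ for $S\ne\emptyset$.

Let $b=3-\lambda/\sqrt{2^{N-1}-1}$. By Lemma~\ref{lem:mc}(a), $X_{2,S}=-b$ for the $2^{N-1}-1$ nonempty subsets of $I\setminus\{j\}$, and all other entries of $X$ vanish. Hence $\|\cU-X\|_1=3$.

For $i\ne j$, the increment $V(S+i)-V(S)$ is $-b$ at $S=\emptyset$ and zero otherwise, so $s_i=-b/N$. For $j$, it is zero at $S=\emptyset$ and $b$ otherwise, so $s_j=b(1-1/N)$. Therefore
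\[
s_j-s_i=b\ge3-\frac2{\sqrt{15}}>\frac{12}5\ge\frac{4\delta}N.
\]

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $P\subseteq I\setminus\{i\}$ be random with distribution $p$, so that
\[
\phi_i(f)=\E\,[f(P+i)-f(P)].
\]
By hypothesis, $|V(S)-U(S)|\le\delta$ for all $S$.

\textbf{Symmetry.} Since $p(S)$ depends only on $|S|$, exchanging the names $i$ and $j$ turns $P$ into the random set for client $j$. Let $Q=P\setminus\{j\}$. If $j\notin P$, the two clients' increments share the term $-f(Q)$. If $j\in P$, they share the term $f(Q+i+j)$. In both cases subtraction leaves $f(Q+i)-f(Q+j)$, so
\begin{equation}\label{eq:swap}
\phi_i(f)-\phi_j(f)=\E\,[f(Q+i)-f(Q+j)].
\end{equation}
For $f=V$, both terms are within $\delta$ of the same number $U(Q+i)=U(Q+j)$. Hence $|s_i-s_j|\le2\delta$.

\textbf{Zero element and additivity.} If $|f|\le c$ and $f(\emptyset)=0$, then
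\[
|\phi_i(f)|\le c+c\,\mathbb P(P\ne\emptyset)=(2-1/N)c.
\]
For null $i$ we have $s_i=\phi_i(V-U)$; take $f=V-U$ and $c=\delta$. For additivity, $s_i-s_i'-s_i''=\phi_i(f)$ with
\[
f=(V-U)-(V'-U')-(V''-U'');
\]
take $c=2\delta$. Both choices of $f$ vanish at $\emptyset$, because replacing a nonzero $H_\emptyset$ by zero would lower~\eqref{eq:mc}.
\end{proof}

\section{Proof for Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
\textbf{Realizing a utility matrix.} Fix a utility matrix $\cU$ and nonempty selections $I_1,\dots,I_T$. Take $n=N$, $w^1=0$, $\eta^t=1$ and $\ell(w;D_i)=-\langle e_i,w\rangle$, where $e_i$ is the $i$-th coordinate vector. Then
\[
w_S^{t+1}=w^t+\frac1{|S|}\sum_{i\in S}e_i\qquad(S\ne\emptyset).
\]
These points are nonzero and pairwise distinct: the coordinate sum is $t$, and the support of $w_S^{t+1}-w^t$ is $S$. We may therefore prescribe $\ell(0;D_c)=0$ and, round by round,
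\[
\ell(w_S^{t+1};D_c)=\ell(w^t;D_c)-\cU_{t,S}.
\]
Interpolating these values by fixed smooth bumps with disjoint supports gives a test loss with utility matrix $\cU$. This loss is linear in $\cU$, so a splitting $\cU=\cU'+\cU''$ comes from a splitting of the test loss. The selections below have positive probability when one client is drawn in each round after the first. It thus suffices to construct matrices.

Define a row vector $g$ by
\[
g(S)=\begin{cases}1&1\in S,\\0&S=\emptyset,\\-1&\text{otherwise.}\end{cases}
\]
Then $\phi_1(g)=2-1/N$ and $\phi_2(g)=-1/N$. Let $z$ agree with $g$ at the single set $\{2\}$ and vanish elsewhere. Put $y=g-z$ and $\rho=\lambda/\|g\|$, where $\|\cdot\|$ is the Euclidean norm, and let $M>\rho$.

\textbf{Symmetry and zero element.} Take $T=3$, selections $I,\{1\},\{2\}$, and rows $Mg,\,-Mz,\,-My$. Then $U=0$, so all clients are null and interchangeable. The observed entries of the last two rows vanish. By Lemma~\ref{lem:mc}(a), $X$ has rows $(M-\rho)g,\,0,\,0$, and its error is $\delta=M+\rho$. As $M\to\infty$,
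\begin{align*}
\frac{s_1-s_2}{\delta}&=2\,\frac{M-\rho}{M+\rho}\to2,\\
\frac{s_1}{\delta}&=\Big(2-\frac1N\Big)\frac{M-\rho}{M+\rho}\to2-\frac1N.
\end{align*}

\textbf{Additivity.} Take $T=2K+1$ and $a=\lambda/\sqrt{2K}$. The first row of $\cU$ is $Mg$, with $I_1=I$. Of the other rows, $K$ equal $ay$ and have $I_t=\{1\}$, and $K$ equal $az$ and have $I_t=\{2\}$. Each of these $2K$ rows agrees with $ag$ where it is observed. Let $\cU'$ keep the first row of $\cU$ and be zero elsewhere, and let $\cU''=\cU-\cU'$.

By Lemma~\ref{lem:mc}(a), $V'=(M-\rho)g$, with completion error $\rho$. The observed part of $\cU''$ has Frobenius norm $\lambda$. So Lemma~\ref{lem:mc}(b) gives $V''=0$, with completion error $Ka$.

We claim that, for fixed $K$ and $M\to\infty$, the rows $x_t$ of any completion of $\cU$ satisfy
\begin{equation}\label{eq:lim}
x_1-(M-\rho)g\to0,\qquad x_t\to ag\quad(t\ge2).
\end{equation}
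Let $C=2\lambda M\|g\|-\lambda^2$. Factor the rank-one matrix with rows $(M-\rho)g,ag,\dots,ag$ into two vectors of equal norm. This gives~\eqref{eq:mc} the value
\[
\lambda^2+2\lambda\|g\|\sqrt{(M-\rho)^2+\lambda^2}=C+o(1).
\]
For a lower bound, fix $t\ge2$ and let $x_t^\perp$ be the component of $x_t$ orthogonal to $g$. Let $u=g/\|g\|$, and choose a unit vector $v\perp u$ with $\langle x_t,v\rangle=\|x_t^\perp\|$. Then
\begin{align*}
2\langle x_1,u\rangle+2\|x_t^\perp\|
&=2\langle W_1,H^\top u\rangle+2\langle W_t,H^\top v\rangle\\
&\le\|W\|_F^2+\|H\|_F^2,
\end{align*}
because $\|H^\top u\|^2+\|H^\top v\|^2\le\|H\|_F^2$. Moreover,
\[
\|Mg-x_1\|^2+2\lambda\langle x_1,u\rangle=C+\|x_1-(M-\rho)g\|^2.
\]
The objective is therefore at least
\[
C+\|x_1-(M-\rho)g\|^2+\big(x_t(I_t)-ag(I_t)\big)^2+2\lambda\|x_t^\perp\|.
\]
At a minimizer the last three terms must tend to zero. Since $g(I_t)=\pm1$, this proves~\eqref{eq:lim}.

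By~\eqref{eq:lim}, $X-\cU$ tends to a matrix with one row $-\rho g$, $K$ rows $az$ and $K$ rows $ay$. Hence
\[
\delta:=\max\{\|\cU-X\|_1,\ \rho+Ka\}\to\rho+Ka.
\]
With this $\delta$, the valuation $s$ is $\delta$-completed and the decomposition is $\delta$-admissible. Also $V-V'-V''\to2Ka\,g$, so
\[
\frac{s_1-s_1'-s_1''}{\delta}\to\Big(4-\frac2N\Big)\frac{Ka}{\rho+Ka}.
\]
Finally, $Ka=\lambda\sqrt{K/2}\to\infty$ as $K\to\infty$.
\end{proof}

\section{Proof for Proposition~\ref{prop:univ}}
\begin{proof}
Every utility matrix $A$ occurs in the decomposition $(A,\cU-A)$, so its completion error is at most $\delta$. If some position were unobserved, a matrix with a single large entry there would be completed to zero, which is a contradiction. If some utility matrix $A$ had rank above $r$, the distance from $MA$ to the closed cone of matrices of rank at most $r$ would grow linearly in $M$, again a contradiction. This proves the first two assertions. It also shows that Lemma~\ref{lem:mc}(c) applies to every utility matrix, so every residual satisfies~\eqref{eq:R}.

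Let $J$ have ones in column $I$ and zeros elsewhere. Take $\cU'=\cU+MJ$ and $\cU''=-MJ$, and let $M\to\infty$. The residual $R'=\cU'-X'$ stays bounded, so $X'/M\to J$. By~\eqref{eq:R},
\[
\|R'\|_1\ge\langle R',J\rangle=\langle R',X'/M\rangle+o(1)\ge\lambda\sqrt T+o(1).
\]
The same holds for $R''$, with $-J$ in place of $J$. Admissibility now gives $\delta\ge2\lambda\sqrt T$.

For any utility matrix, let $E$ be the sum of the rows of its residual. By~\eqref{eq:R}, $\|E\|\le\lambda\sqrt T\le\delta/2$. Each value $E(S)$ occurs exactly once in $\phi_i(E)$, and the squares of the coefficients sum to
\[
\frac2{N^2}\sum_{k=0}^{N-1}\binom{N-1}{k}^{-1}\le\frac2{N^2}\Big(2+\frac{N-2}{N-1}\Big)<\frac6{N^2}.
\]
By the Cauchy--Schwarz inequality, $|\phi_i(E)|\le\sqrt6\,\delta/(2N)$.

For null $i$, the value $s_i=-\phi_i(U-V)$ is one such term. For interchangeable $i,j$, identity~\eqref{eq:swap} gives $\phi_i(U)=\phi_j(U)$, so $s_i-s_j$ is a signed sum of two. For any decomposition, $s_i-s_i'-s_i''$ is a signed sum of three. Since $3\sqrt6/2<4$, all three quantities are at most $4\delta/N$ in absolute value.
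\end{proof}

\end{document}
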